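# Sharp Approximation Rates for Mixture of Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean functions of the mixture of experts (MoE) model are dense in the continuous functions on any compact domain. We determine how many experts an approximation requires, with no restriction on the size of any parameter. For every piecewise smooth target that jumps across a closed smooth hypersurface in $\mathbb{R}^p$, the best $L_r$ error with $g$ experts is $g^{-2/(r(p-1))+o(1)}$. We also find the exponent for a jump in a derivative of any order. Thus soft gates do essentially no better than a polyhedral partition, however smooth the hypersurface is. For Sobolev balls of smoothness $s$, on any compact domain of positive volume, the worst-case error has the exact order $g^{-s/p}$, with no logarithmic factor.

## 1 Introduction

A mixture of experts (MoE) model combines simple regression functions using weights that depend on the input. It was proposed in [7, 11] for data that follow different laws in different regions.

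For $x\in\mathbb{R}^p$, let

$$\mu(x)=\sum_{i=1}^g\pi_i(x)\gamma_i(x),\qquad \pi_i(x)=\frac{\exp(\alpha_i+x^T\beta_i)}{Q(x)},\qquad Q(x)=\sum_{j=1}^g\exp(\alpha_j+x^T\beta_j). \tag{1}$$

The $\pi_i$ are the gates and the $\gamma_i$ are the experts. Let $\mathbb{M}_{g,k}$ be the class of functions (1) whose experts are polynomials of degree at most $k$. Each expert has $J=\binom{k+p}{p}$ coefficients, and the usual model has $k=1$. The class increases with $g$ and is invariant under affine changes of variable, so we take the compact domain $\mathbb{X}$ to lie in $\mathbb{I}=[0,1]^p$. For a target $m$ and $1\le r\le\infty$, define

$$E_{g,k}(m)_r=\inf_{\mu\in\mathbb{M}_{g,k}}\|m-\mu\|_{L_r(\mathbb{X})},$$

using the supremum norm when $r=\infty$.

In [15], the Stone-Weierstrass Theorem was used to prove that $E_{g,0}(m)_\infty\to0$ for every continuous $m$ and every $\mathbb{X}$. That argument gives no rate. On the cube, the rate $g^{-s/p}$ for Sobolev targets was obtained in [21]. The Kullback-Leibler rate $g^{-4/p}$ for twice differentiable targets was obtained in [9] and extended to polynomial experts in [13]. These are upper bounds, and their optimality was expressly left undecided in [8]. More recently, nonlinear gating scores have been advocated for regions with curved boundaries [6, 20]. We know of no earlier lower bound on the number of experts that model (1) needs for such regions.

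Lower bounds for piecewise polynomials do not apply to (1). Soft gates can produce curved transitions, and large experts can cancel one another to any precision. Our lower bounds allow for both effects.

Our first result concerns the targets for which the model was designed. Let $p\ge2$, let $a\ge0$ be an integer, and let

$$m=u+v\rho_+^a,\qquad u,v,\rho\in C^\infty(\mathbb{R}^p), \tag{2}$$

where $t_+^a$ equals $t^a$ for $t>0$ and is zero otherwise. Thus $m$ has a jump across $\Gamma=\{\rho=0\}$ if $a=0$, and a kink if $a=1$. Assume that

**(A1)** $\nabla\rho\ne0$ on $\Gamma$.

**(A2)** at some point of $\Gamma$ in the interior of $\mathbb{X}$, we have $v\neq0$, and the principal curvatures of $\Gamma$ are nonzero and of one sign.

Every nonempty compact hypersurface has a point with such curvatures, namely its farthest point from the origin. Hence (A2) holds whenever $\Gamma$ is nonempty and interior to $\mathbb{X}$ and $v$ has no zero on it. We prove that every target satisfying (A1) and (A2) has

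$$E_{g,k}(m)_r=g^{-\nu+o(1)},\qquad \nu=\frac{2(a+1/r)}{p-1}, \tag{3}$$

for each fixed $k$, provided that $\nu>0$. For example, the distance to a ball requires $\varepsilon^{-(p-1)/2+o(1)}$ experts for uniform accuracy $\varepsilon$.

Our second result gives the exact worst-case order of $E_{g,k}$ for Sobolev balls and for any concave modulus of continuity, on every compact domain of positive volume. The usual method of counting sign patterns, as in [12], loses a logarithm in such problems. We avoid the loss by using the symmetry among the experts.

Section 2 states three classical theorems. Section 3 contains the proofs and a corollary for conditional densities. Section 4 discusses consequences and limitations.

## 2 Jackson, Birman-Solomyak, and John Theorems

We write $F\lesssim G$ if $F\le CG$ for a constant $C$, and $F\asymp G$ if $F\lesssim G\lesssim F$. The volume or cardinality of a set is denoted by $|\cdot|$. For $s\in\mathbb{N}$ and $1\le q\le\infty$, let $\mathbb{W}^s_q$ be the unit ball of the Sobolev space $W_q^s(\mathbb{I})$. For a concave modulus of continuity $\omega$, let $\mathbb{W}^\omega$ be the class of functions on $\mathbb{I}$ with $|m(x)-m(y)|\le\omega(|x-y|)$.

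The following theorems are from Chapter 5 of [19], from [2], and from [10], respectively.

**Theorem 1.** *Polynomials of degree less than $n$ in each variable approximate every $m\in\mathbb{W}_q^s$ with $L_q$ error $\lesssim n^{-s}$, and every $m\in\mathbb{W}^\omega$ with uniform error $\lesssim\omega(1/n)$.*

**Theorem 2.** *Let $q<r$ and $s/p>1/q-1/r$. For $m\in\mathbb{W}^s_q$ and $n\in\mathbb{N}$, there is a partition of $\mathbb{I}$ into at most $n$ dyadic cubes on which a piecewise polynomial of degree less than $s$ approximates $m$ with $L_r$ error $\lesssim n^{-s/p}$.*

**Theorem 3.** *For every convex body $K\subset\mathbb{R}^p$, there are a point $o$ and an ellipsoid $B$ centered at the origin such that $o+B\subset K\subset o+pB$.*

## 3 Main Results

We write $P=Q\mu$ for the numerator in (1). We prove the lower bounds for a larger class $\mathbb{M}^*_{g,k}$, which is needed for conditional densities. In this class, each expert is a complex polynomial of degree at most $k$ multiplied by $\exp(\mathrm{i}x^T\xi_i)$, where $\xi_i\in\mathbb{R}^p$.

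### 3.1 Upper Bounds

The constructions use two known devices: approximating polynomials by exponentials [14, 21], and sharpening the gates [9].

**Lemma 4.** *Let $n=\lfloor g^{1/p}\rfloor$ and $l=\lfloor k/p\rfloor+1$. Every polynomial of degree less than $nl$ in each variable is a uniform limit on $\mathbb{I}$ of functions in $\mathbb{M}_{g,k}$.*

*Proof.* For $\tau>0$, the kernel of $\prod_{j=0}^{n-1}(d/dt-j\tau)^l$ is spanned by the functions $t^ie^{j\tau t}$ with $0\le i<l$ and $0\le j<n$. For $\tau=0$, it consists of the polynomials of degree less than $nl$. Solutions with fixed initial values depend continuously on $\tau$.

Taking products over the coordinates, we can therefore approximate the given polynomial by a sum $P=\sum_je^{\tau x^Tj}\gamma_j$, where $j\in\{0,\dots,n-1\}^p$ and $\deg\gamma_j\le p(l-1)\le k$. The function $P/(1+\varepsilon\sum_{j\ne0}e^{\tau x^Tj})$ lies in $\mathbb{M}_{g,k}$ and tends to $P$ as $\varepsilon\downarrow0$. □

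**Lemma 5.** *Divide $\mathbb{I}$ into closed cells by successive hyperplane cuts, each of which splits one existing cell. Let $\mathbb{X}_1,\dots,\mathbb{X}_n$ be the nonempty intersections of the cells with $\mathbb{X}$, and let $\gamma_1,\dots,\gamma_n$ be polynomials of degree less than $s$. Let $m\in L_r(\mathbb{X})$, with $m$ continuous if $r=\infty$. Then $E_{s^pn,0}(m)_r$ is at most the $\ell_r$ norm of the numbers $\|m-\gamma_j\|_{L_r(\mathbb{X}_j)}$.*

*Proof.* Lemma 4 treats a single cell. Suppose that $\mu_1=P_1/Q_1$ and $\mu_2=P_2/Q_2$ approximate $m$ on the sides $\ell\le0$ and $\ell\ge0$ of a cut, where $\ell$ is affine. The function

$$\frac{P_1+e^{t\ell}P_2}{Q_1+e^{t\ell}Q_2}$$

has the form (1) and uses the experts of both. It is a pointwise convex combination of $\mu_1$ and $\mu_2$. As $t\to\infty$, it tends to the appropriate one, uniformly outside any neighborhood of the cut.

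For $r<\infty$, dominated convergence shows that the two errors combine in the $\ell_r$ norm. For $r=\infty$, the same holds because, by continuity, both functions nearly satisfy their error bounds close to the cut. Induction on the cuts completes the proof. □

**Lemma 6.** *If $m$ satisfies (2) and (A1), and $\nu>0$, then $E_{g,0}(m)_r\lesssim g^{-\nu}$.*

*Proof.* Let $h$ be a small power of two. Divide $\mathbb{I}$ into dyadic cubes of side $\asymp h^{(p-1)/p}$, and repeatedly subdivide those that meet $\Gamma$ until their side is $h$. Cut each final cube that meets $\Gamma$ by the tangent hyperplane at a point of $\Gamma$ in that cube. This gives $O(h^{-(p-1)})$ cells.

On each cell, use a Taylor polynomial of degree $4a+3$ for either $u$ or $u+v\rho^a$. Choose between them by the sign of $\rho$, or by the sign of its linearization in a cut cube. The Taylor error is $O(h^{2a+2})$.

In a cut cube, the choice is wrong only in a slab of volume $O(h^{p+1})$ on which $|\rho|\lesssim h^2$. The total error is thus $O(h^{2a+2/r})$, and Lemma 5 gives the result. □

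### 3.2 Piecewise Smooth Targets

We place many thin plates along $\Gamma$ and show that $\mu$ is accurate on at most $2gJ$ of them. The starting point is the classical finite rank of the Hankel kernel $P((x+y)/2)$ of an exponential sum. We test this kernel against oscillating bumps whose shapes are adapted to the gates. The plates have roughly the proportions of the curvelets of [3].

By (A2), after an affine change of variable, we may work in a ball $U\subset\mathbb{X}$ about the origin on which $|v|\gtrsim1$ and

$$\rho(x)=x_1+H(x'),\qquad I\le\nabla^2H\le2I,$$

where $x=(x_1,x')$ and $H(0)=0$. Indeed, the original $\rho$ is a smooth nonvanishing multiple of $x_1+H(x')$. A positive factor can be absorbed into $v$. A change of sign can be absorbed into $u$ and $v$, since $(-t)_+^a=(-1)^a(t^a-t_+^a)$ for $t\ne0$.

For $b\in\mathbb{R}^{p-1}$ near zero, let $\rho_b(x)=x_1+H(b)+\nabla H(b)^T(x'-b)$. This function is affine, and

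$$\tfrac12|x'-b|^2\le\rho(x)-\rho_b(x)\le|x'-b|^2. \tag{4}$$

Fix $0<\epsilon<1/(16a+16)$. For small $\delta>0$, set

$$A=\delta^{-\epsilon},\qquad w=\delta^{1/2}A^{-2a-2},\qquad \Delta=\delta^{1/2}A^{4a+4}.$$

Choose $n\asymp\Delta^{-(p-1)}$ points $b$ in a small fixed ball, at mutual distances at least $\Delta$. The plates

$$\Omega_b=\{x:|\rho_b(x)|\le\delta,\ |x'-b|\le w\}$$

are disjoint convex subsets of $U$.

In Lemmas 7–9, we fix $\mu\in\mathbb{M}^*_{g,k}$ and assume that

$$4gJ\le n,\qquad \|\mu-m\|_{L_1(U)}\le1. \tag{5}$$

Let $e_b$ be the mean of $|\mu-m|$ on $\Omega_b$. All constants, and the required smallness of $\delta$, depend only on $m$, $\mathbb{X}$, and $\epsilon$. Note that $g\le n\le\delta^{-p}$ and $|\Omega_b|\gtrsim\delta^p$.

**Lemma 7.** *For $b\ne c$, $x\in\Omega_b$, and $y\in\Omega_c$, let $h=h(x,y)=\delta(y-x)/(4|b-c|^2)$. Then $x+h$ lies on the segment $[x,y]$, and*

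$$-\delta/3\le h^T\nabla\rho_b\le-\delta/10,\qquad h^T\nabla\rho_c\ge\delta/10,\qquad |h'|=o(w).$$

*Proof.* We have $|\rho(y)|\le2\delta=o(|b-c|^2)$ and $|y'-b|=(1+o(1))|b-c|$. By (4), the ratio $\{\rho_b(y)-\rho_b(x)\}/|b-c|^2$ lies between $-1-o(1)$ and $-\frac12+o(1)$. This gives the first inequality, and exchanging the plates gives the second. Finally, $\delta/(4|b-c|^2)<1$ and $|h'|\le\delta/\Delta=o(w)$. □

Let $d_i=-\log\pi_i$. These functions are nonnegative and convex, and their differences are affine. The convex sets $D_i=\{d_i\le A\}$ cover $\mathbb{R}^p$, because $\max_i\pi_i\ge1/g\ge e^{-A}$. Call a plate *shared* if every $D_i$ that meets it also meets another plate. At most $g$ plates are not shared.

The next lemma finds, in each shared plate, an ellipsoid that crosses $\Gamma$ and on which $\log Q$ is close to an affine function. Its covering step adapts the engulfing property of Macbeath regions [5].

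**Lemma 8.** *Every shared plate $\Omega_b$ contains an ellipsoid $E_b=z_b+B_b$, with center $z_b$ and $\rho_b(z_b)=0$, such that*

**(i)** *$|E_b|\gtrsim|\Omega_b|/g$, $\max_{E_b}\rho_b\asymp\delta$, and some $d_i$ is $O(A)$ on $E_b$.*

**(ii)** *the mean of $|\mu-m|$ on $E_b$ is $O(e_b)$.*

**(iii)** *if $x\in E_b$ and $y\in\Omega_c$, with $c\ne b$, lie in a common set $D_j$, then $h(x,y)\in CAB_b$ for a constant $C$.*

*Proof.* Write $\Omega=\Omega_b$. Set $\theta=1/(124p)$, $M=8/\theta$, and $T=\lceil p/\epsilon\rceil$. For $t=0,\dots,T$, let

$$L_t=M^tA,\qquad K_{i,t}=\{x\in\Omega:d_i(x)\le2L_t\}.$$

Call $i$ *active* at level $t$ if $\min_\Omega d_i\le L_t$. Define the *core* of a convex set $K$ by $K^\circ=\{z\in K:z+\theta(z-K)\subset K\}$. We use two facts:

$$K_{i,t}^\circ\cap K_{j,t}\ne\emptyset\quad\Longrightarrow\quad d_j\le L_{t+1}\text{ on }K_{i,t}, \tag{6}$$

$$j\text{ is active at level }t\quad\Longrightarrow\quad|\{x\in\Omega:d_j(x)\le L_{t+1}\}|\le M^p|K_{j,t}|. \tag{7}$$

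For (6), let $z$ lie in the intersection and let $x\in K_{i,t}$. The affine function $\ell=d_j-d_i$ is at most $2L_t$ at $z$, and at least $-2L_t$ at $z+\theta(z-x)$. Hence $\theta\ell(x)\le(4+2\theta)L_t$, so $d_j(x)\le(4/\theta+4)L_t\le L_{t+1}$. For (7), shrink the set by the factor $1/M$ about a point of $\Omega$ where $d_j\le L_t$. By convexity, the image lies in $K_{j,t}$.

*Step 1: choice of a point.* Let $\Lambda$ be a large constant. Call $K_{i,t}$ *heavy* if $i$ is active at level $t$ and

$$\int_{K^\circ_{i,t}}|\mu-m|>\Lambda e_b|K_{i,t}|.$$

At each level, select a maximal family of heavy sets with disjoint cores. Their volumes sum to at most $|\Omega|/\Lambda$. The core of every heavy set meets a selected set. By (6) and (7), the heavy sets of that level therefore cover a volume of at most $M^p|\Omega|/\Lambda$. Also, the sets $D_i\cap\Omega$ of volume less than $|\Omega|/(\Lambda g)$ cover a volume of at most $|\Omega|/\Lambda$.

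The region $\{\delta/30\le\rho_b\le\delta/15,\ |x'-b|\le w/2\}$ occupies a fixed fraction of $\Omega$. For large enough $\Lambda$, it contains a point $x_0$ that lies in none of these sets, at any level.

Choose $i_0$ with $x_0\in D_{i_0}$, and put $S=D_{i_0}\cap\Omega$. Then $|S|\ge|\Omega|/(\Lambda g)$. Since the plate is shared, $D_{i_0}$ contains a point $y$ of another plate. By Lemma 7, the point $y_0=x_0+h(x_0,y)$ lies in $S$, and $\rho_b(y_0)\le-\delta/30$.

*Step 2: choice of a level.* Let

$$V_t=\max\{|K_{j,t}|:d_j\le L_t\text{ on }S\}.$$

We have $V_0\ge|S|$ and $V_T\le|\Omega|$. Hence some $t<T$ satisfies

$$V_{t+1}\le(\Lambda g)^{1/T}V_t\lesssim AV_t. \tag{8}$$

Let $K=K_{i,t}$ attain $V_t$. Then $i$ is active and $K\supset S$. Since $x_0\in K$, the set $K$ is not heavy.

*Step 3: the ellipsoid.* By Theorem 3, $o+B\subset K\subset o+pB$. Choose $x_*\in[x_0,y_0]$ with $\rho_b(x_*)=-\rho_b(o)/30$, and set

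$$z_b=(30x_*+o)/31,\qquad B_b=B/62.$$

Then $\rho_b(z_b)=0$ and $z_b+B/31\subset K$. Since $K-K\subset2pB$ and $2p\theta=1/62$, we have $E_b\subset K^\circ$. Also $|E_b|\asymp|K|\ge|S|$, so (ii) holds because $K$ is not heavy.

For (i), it remains to note that $d_i\le2L_T$ on $K$, that $x_0-y_0\in124pB_b$, and that $\rho_b(x_0)-\rho_b(y_0)\ge\delta/15$.

Now let $x$, $y$, and $j$ be as in (iii), and write $h=h(x,y)$. From $o+B\subset\Omega$ and the choice of $z_b$, we get $|\rho_b(x)|\le\delta/62$ and $|x'-b|\le0.6w$. Lemma 7 then gives $x+h\in\Omega\cap D_j$.

By (6), $d_j\le L_{t+1}$ on $K$, and hence on $S$. Thus the convex set $K_{j,t+1}$ contains $o+B$, $x$, and $x+h$. By (8), its volume is $O(A|B|)$. A convex set that contains $o+B$ and a point outside $o+RB$ contains a cone of volume $\gtrsim R|B|$. Therefore $K_{j,t+1}\subset o+O(A)B$, which proves (iii). □

**Lemma 9.** *At most $gJ$ shared plates satisfy $e_b\le\delta^aA^{-3a-3-p}$.*

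*Proof.* Let $b$ and $c$ range over these plates. Choose a linear map $R_b$ such that $x_b(\zeta)=z_b+R_b\zeta$ maps the ball $|\zeta|\le A$ onto $E_b$. After a rotation, we have

$$\rho_b(x_b(\zeta))=\tau_b\zeta_1,\qquad\tau_b\asymp\delta/A.$$

With $i$ from Lemma 8(i), set

$$\ell_b(x)=\alpha_i+x^T\beta_i+d_i(z_b),\qquad\chi_b(\zeta)=(Qe^{-\ell_b})(x_b(\zeta)).$$

The convex function $\log\chi_b=d_i\circ x_b-d_i(z_b)$ vanishes at zero and is $O(A)$ on $|\zeta|\le A$. Hence $|\log\chi_b(\zeta)|\lesssim|\zeta|$ on that ball. Since $\chi_b$ is a positive combination of real exponentials, $|\chi_b(\zeta+\mathrm{i}\eta)|\le\chi_b(\zeta)$ for real $\eta$. Cauchy's estimates now bound each derivative of $\chi_b$ on the unit ball.

Fix a smooth probability density $\varphi$, supported in the unit ball, with $\varphi(0)>0$. Put $\lambda=A^3/\delta$, and define

$$\psi_b(\zeta)=\varphi(\zeta)\exp\{\tfrac12(\mathrm{i}\lambda\rho_b-\ell_b)(x_b(\zeta))\},$$

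$$G_{bc}=\iint P\Big(\frac{x_b(\zeta)+x_c(\eta)}2\Big)\psi_b(\zeta)\psi_c(\eta)\,d\zeta\,d\eta.$$

For every $y$, the function $x\mapsto P((x+y)/2)$ is a combination of the $gJ$ products of $\exp\{x^T(\beta_j+\mathrm{i}\xi_j)/2\}$ with monomials of degree at most $k$. Hence $\operatorname{rank}G\le gJ$. It suffices to prove that $G$ is strictly diagonally dominant.

*Diagonal entries.* Let $\tilde\varphi$ be the density of the midpoint of two independent draws from $\varphi$. Then

$$G_{bb}=\int\mu(x_b(\zeta))\,\chi_b(\zeta)\tilde\varphi(\zeta)e^{\mathrm{i}\lambda\tau_b\zeta_1}\,d\zeta,\qquad\lambda\tau_b\asymp A^2.$$

We split $\mu$ as

$$\mu=v(\rho_b)_+^a+u+v\{\rho_+^a-(\rho_b)_+^a\}+(\mu-m).$$

Let $\Psi(\zeta_1)=\int(v\circ x_b)\chi_b\tilde\varphi\,d\zeta'$. This function is supported in $[-1,1]$, has bounded derivatives, and satisfies $|\Psi(0)|\gtrsim1$. After $a+2$ integrations by parts, the first term contributes

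$$\tau_b^a\int_0^\infty t^a\Psi(t)e^{\mathrm{i}\lambda\tau_bt}dt=\tau_b^a\Big\{a!\,\Psi(0)\Big(\frac{\mathrm{i}}{\lambda\tau_b}\Big)^{a+1}+O(A^{-2a-4})\Big\}.$$

The modulus of this expression is $\asymp\delta^aA^{-3a-2}$.

The second term contributes $O(A^{-N})$ for every fixed $N$, by integration by parts. For the third, (4) gives $0\le\rho-\rho_b\le w^2$. If $a\ge1$, the integrand is $O(\delta^{a-1}w^2)$. If $a=0$, it is bounded and supported in a slab of width $w^2/\tau_b$. In both cases the contribution is $O(\delta^aA^{-3a-3})$. The fourth term contributes $O(A^pe_b)=O(\delta^aA^{-3a-3})$, by Lemma 8(ii). Since $\delta$ is a fixed power of $A$, we conclude that

$$|G_{bb}|\gtrsim\delta^aA^{-3a-2}. \tag{9}$$

*Off-diagonal entries.* Let $b\neq c$, $x=x_b(\zeta)$, and $y=x_c(\eta)$, where $|\zeta|,|\eta|\le1$. Because the gating scores are affine,

$$\frac{Q((x+y)/2)}{\sqrt{Q(x)Q(y)}}=\sum_j\sqrt{\pi_j(x)\pi_j(y)}\le1. \tag{10}$$

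Since $\chi_b$ and $\chi_c$ are bounded, it follows that

$$\Big|P\Big(\frac{x+y}2\Big)\Big|e^{-\{\ell_b(x)+\ell_c(y)\}/2}\lesssim\Big|\mu\Big(\frac{x+y}2\Big)\Big|\sum_j\sqrt{\pi_j(x)\pi_j(y)}. \tag{11}$$

Lemma 8(i) gives $|\det R_b|\gtrsim|\Omega_b|/(gA^p)\gtrsim\delta^{3p}$. By (5), the integral of $|\mu((x+y)/2)|$ over $\zeta$ and $\eta$ is therefore $O(\delta^{-3p})$.

Suppose first that no such pair $x,y$ lies in a common set $D_j$. Then the sum in (10) is at most $ge^{-A/2}$, so $|G_{bc}|\lesssim\delta^{-4p}e^{-A/2}$.

Otherwise, fix one pair that does, and let $h=h(x,y)=-h(y,x)$ for that pair. Applying Lemma 8(iii) to both plates gives $|R_b^{-1}h|+|R_c^{-1}h|\lesssim A^2$. The derivative

$$\partial=(R_b^{-1}h)^T\nabla_\zeta-(R_c^{-1}h)^T\nabla_\eta$$

annihilates $P((x_b(\zeta)+x_c(\eta))/2)$. It multiplies the exponential factor of $\psi_b(\zeta)\psi_c(\eta)$ by a constant whose imaginary part is $\frac12\lambda h^T(\nabla\rho_b-\nabla\rho_c)$. By Lemma 7, this constant has modulus at least $A^3/10$. On the other hand, $|\partial^N\{\varphi(\zeta)\varphi(\eta)\}|\lesssim A^{2N}$. Integrating by parts $N$ times and using (11), we obtain $|G_{bc}|\lesssim A^{-N}\delta^{-3p}$ for every fixed $N$.

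In both cases, $G_{bc}$ vanishes faster than any power of $\delta$. Each row has at most $\delta^{-p}$ entries, so (9) gives diagonal dominance for small $\delta$. □

Lemmas 6–9 yield our first main result, which contains (3).

**Theorem 10.** *Let $m$ satisfy (2), (A1), and (A2), and let $\nu=2(a+1/r)/(p-1)>0$. For every $\varepsilon>0$,*

$$(gJ)^{-\nu-\varepsilon}\lesssim E_{g,k}(m)_r\lesssim g^{-\nu},$$

*with constants independent of $g$ and $k$. The lower bound also holds for $\mathbb{M}^*_{g,k}$.*

*Proof.* The upper bound is Lemma 6. For the lower bound, monotonicity in $g$ allows us to assume that $gJ$ is large. Choose $\delta$ so that $4gJ\le n\lesssim gJ$. If the second condition in (5) fails, there is nothing to prove.

Otherwise, Lemma 9 shows that at least $n-g-gJ\ge n/2$ plates have $e_b>\delta^aA^{-3a-3-p}$. Their total volume is $\gtrsim\delta(w/\Delta)^{p-1}=\delta A^{-(6a+6)(p-1)}$. Hölder's inequality gives

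$$\|\mu-m\|_{L_r(U)}\gtrsim\delta^{a+1/r+C_0\epsilon},$$

where $C_0$ depends only on $a$ and $p$. Since $gJ\asymp\delta^{-(p-1)\{1/2-(4a+4)\epsilon\}}$, the result follows by taking $\epsilon$ small. □

### 3.3 Smooth Targets

Here we count the sign vectors that the model can fit on a grid. We use the linear algebra method of [17] and the trace bound for rank found in [1]. The additional observation is that the polynomials involved are symmetric in the experts.

Let $\eta=1/100$, and let $\mathbb{G}\subset\{0,\dots,N-1\}^p$ have $n$ points. Say that $\sigma\in\{\pm1\}^{\mathbb{G}}$ is *fitted* if some $\mu\in\mathbb{M}^*_{g,k}$ satisfies $|\mu(x)-\sigma_x|<\eta$ at all but at most $\eta n$ points of $\mathbb{G}$.

**Lemma 11.** *There is a $c_0>0$, depending only on $p$, such that at most half of the sign vectors are fitted whenever $g\{J+\log(N^p/n)\}\le c_0n$.*

*Proof.* On $\mathbb{G}$, we can write

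$$P(x)=\sum_{i=1}^{2g}t_i^x\tilde\gamma_i(x),\qquad Q(x)=\sum_{i=1}^{2g}t_i^xb_i,$$

where $t_i\in\mathbb{C}^p$, $t_i^x=\prod_jt_{ij}^{x_j}$, and $\tilde\gamma_i$ is a polynomial of degree at most $k$. Let $c_i\in\mathbb{C}^{J+1}$ list $b_i$ and the coefficients of $\tilde\gamma_i$, and put $\vartheta=(c_i,t_i)_{i\le2g}$.

Fix $S\subset\mathbb{G}$. Let $\Sigma$ be the set of $\tau\in\{\pm1\}^S$ for which some $\mu$, with parameter $\vartheta_\tau$, satisfies $|\mu(x)-\tau_x|<\eta$ on all of $S$. Consider the polynomials

$$F_\sigma(\vartheta)=\prod_{x\in S}\{Q(x)+\sigma_xP(x)\},\qquad\sigma\in\Sigma,$$

and let $D$ be the dimension of their span.

The matrix $Z_{\sigma\tau}=F_\sigma(\vartheta_\tau)/F_\tau(\vartheta_\tau)$ has unit diagonal and rank at most $D$. If $\sigma$ and $\tau$ differ in $j$ places, then $|Z_{\sigma\tau}|\le\eta^j$. The inequality $|\operatorname{tr}Z|^2\le\operatorname{rank}(Z)\sum|Z_{\sigma\tau}|^2$ therefore gives

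$$|\Sigma|\le(1+\eta^2)^nD. \tag{12}$$

Each monomial of $F_\sigma$ has the form $\prod_ic_i^{\kappa_i}t_i^{l_i}$, where $\sum_i|\kappa_i|\le n$ and $l_i$ is a sum of $|\kappa_i|$ points of $\mathbb{G}$. Here $|\kappa|$ is the sum of the entries of the multi-index $\kappa$. For each $\kappa$, there are at most $N^p(|\kappa|+1)^p$ possible vectors $l$.

The polynomial $F_\sigma$ is invariant under permutations of the index $i$. Hence $D$ is at most the number of *multisets* of $2g$ such pairs $(\kappa,l)$ with $\sum|\kappa|\le n$. For $0<y\le1/2$, the generating function of these multisets gives

$$Dy^{2g}e^{-\eta n}\le\prod_{(\kappa,l)}(1-ye^{-\eta|\kappa|})^{-1}\le\exp\Big\{2yN^p\sum_\kappa(|\kappa|+1)^pe^{-\eta|\kappa|}\Big\}.$$

The last sum is $\lesssim(1-e^{-\eta/2})^{-J-1}$, so it is at most $C_1^J$ for some $C_1\ge1$ depending only on $p$. Taking $y=\eta n/(N^pC_1^J)$, we obtain

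$$\log D\le3\eta n+2g\log\{N^pC_1^J/(\eta n)\}\le4\eta n,$$

provided that $c_0$ is small.

The exceptional points of a fitted vector, together with their signs, can be chosen in at most

$$\sum_{j\le\eta n}\binom nj2^j\le\eta^{-\eta n}(1+2\eta)^n$$

ways. By (12), at most $e^{0.11n}$ vectors are fitted. This is at most $2^{n-1}$, since we may assume that $n\ge1/c_0\ge2$. □

**Lemma 12.** *Let $|\mathbb{X}|>0$. There are an integer $N\asymp(gJ)^{1/p}$ and a smooth function $m_0$ such that $|m_0|\le1$, the derivatives of $m_0$ of each order $j$ are $O(N^j)$, and*

$$\|\mu-m_0\|_{L_1(\mathbb{X})}\gtrsim1\quad\text{for all }\mu\in\mathbb{M}^*_{g,k}.$$

*The constants are independent of $g$ and $k$.*

*Proof.* Choose a closed cube $\mathbb{I}_0$ in the interior of $\mathbb{I}$ with $|\mathbb{I}\setminus\mathbb{I}_0|\le|\mathbb{X}|/2$. Let $0\le\varphi\le1$ be smooth, supported in the interior of $\mathbb{I}$, and equal to one on $\mathbb{I}_0$. With $j$ ranging over $\{0,\dots,N-1\}^p$, define

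$$m_\sigma(x)=\sum_j\sigma_j\varphi(Nx-j),\qquad\mathbb{G}_y=\{j:(j+y)/N\in\mathbb{X}\}.$$

We have $\int_{\mathbb{I}}|\mathbb{G}_y|\,dy=N^p|\mathbb{X}|$ and $|\mathbb{G}_y|\le N^p$. Hence the points $y\in\mathbb{I}_0$ with $|\mathbb{G}_y|\ge N^p|\mathbb{X}|/4$ form a set of volume at least $|\mathbb{X}|/4$. Lemma 11 applies to each of these grids if $N=\lceil C(gJ)^{1/p}\rceil$ and $C$ is large.

Averaging over signs, we find one $\sigma$ whose restriction to $\mathbb{G}_y$ is not fitted for a set of such $y$ of volume at least $|\mathbb{X}|/8$. By the affine invariance of $\mathbb{M}^*_{g,k}$, every $\mu$ then satisfies

$$\int_{\mathbb{X}}|\mu-m_\sigma|\ge N^{-p}\int_{\mathbb{I}_0}\sum_{j\in\mathbb{G}_y}\Big|\mu\Big(\frac{j+y}N\Big)-\sigma_j\Big|\,dy\ge\frac{\eta^2|\mathbb{X}|^2}{32}.$$

We take $m_0=m_\sigma$. □

We now have our second main result.

**Theorem 13.** *Let $\mathbb{X}\subset\mathbb{I}$ be any compact set of positive volume, and let $1\le r\le q\le\infty$. Then, uniformly in $g$ and $k$,*

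$$\sup_{m\in\mathbb{W}^\omega}E_{g,k}(m)_r\asymp\omega\big((gJ)^{-1/p}\big),\qquad\sup_{m\in\mathbb{W}_q^s}E_{g,k}(m)_r\asymp(gJ)^{-s/p}.$$

*For each fixed $k$, the second relation also holds when $q<r$ and $s/p>1/q-1/r$.*

*Proof.* In Lemma 4, we have $nl\asymp(gJ)^{1/p}$, so Theorem 1 gives the two displayed upper bounds. For $q<r$, we use Theorem 2 and Lemma 5 instead.

For a small constant $c>0$, the function $cN^{-s}m_0$ lies in $\mathbb{W}_q^s$. The function $c\,\omega(1/N)m_0$ lies in $\mathbb{W}^\omega$, because $\omega(t)\ge\omega(1/N)\min(1,Nt)$. Lemma 12 and Hölder's inequality give the lower bounds. □

Positive volume is necessary. A compact null set meets only $o(N^p)$ grid cubes of side $1/N$, so Lemma 5 gives the rate $o(g^{-s/p})$ for $\mathbb{W}^s_\infty$.

Finally, let $\mathbb{X}=\mathbb{I}$, and let $f(y|x)$ be the normal density with mean $m(x)$ and unit variance. Consider the MoE densities

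$$f_g(y|x)=\sum_{i=1}^g\pi_i(x)h_i(y-\gamma_i(x)),$$

where the $\gamma_i$ are affine and the $h_i$ are arbitrary densities. Let $\mathcal{K}_g(m)$ be the infimum of the Kullback-Leibler divergence $\int_{\mathbb{I}}\int f\log(f/f_g)\,dy\,dx$ over these models.

**Corollary 14.** *We have $\sup_{m\in\mathbb{W}^2_\infty}\mathcal{K}_g(m)\asymp g^{-4/p}$. If $m$ is as in Theorem 10 with $a=0$, then $\mathcal{K}_g(m)=g^{-2/(p-1)+o(1)}$.*

*Proof.* If each $h_i$ is standard normal, convexity bounds the divergence by $\frac12\int\sum_i\pi_i(m-\gamma_i)^2$. The construction in Lemma 5 makes the gates approach the indicators of the cells in $L_1$. Affine approximation on a uniform grid then gives $O(g^{-4/p})$. On the partition of Lemma 6, it gives $O(g^{-4/p}+g^{-2/(p-1)})=O(g^{-2/(p-1)})$.

For the lower bounds, fix $t>0$ and put $\mu(x)=\int\sin(ty)f_g(y|x)\,dy$. Splitting each gate into two equal halves shows that $\mu\in\mathbb{M}^*_{2g,0}$. By Pinsker's inequality, the divergence is at least

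$$\tfrac12\big\|\mu-e^{-t^2/2}\sin(tm)\big\|^2_{L_2(\mathbb{I})}.$$

For the first claim, take $t=1$ and $m=\arcsin(cN^{-2}m_0)$, where $c$ is small and $m_0$ is given by Lemma 12 for $\mathbb{M}^*_{2g,0}$. For the second, $\sin(tm)$ satisfies (2), (A1), and (A2) with $a=0$ when $t$ is small, so Theorem 10 applies. □

## 4 Conclusions

We have quantified the universal approximation theorem of [15] from above and from below. The rate of [21] is optimal, and so is the rate of [9] for one-layer models of a normal response. For $\mathbb{W}^s_\infty$, the order of the error depends only on the product $gJ$. This settles, at the level of mean function approximation, the question in [13] of whether to use many simple experts or a few complex ones. It also shows that an estimator taking values in $\mathbb{M}_{g,k}$ needs $gJ\gtrsim n^{p/(2s+p)}$ to attain the minimax squared risk $n^{-2s/(2s+p)}$ of [18] from $n$ observations.

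Theorem 10 identifies a limitation of linear gating. For the indicator of a ball, the $L_1$ exponent $2/(p-1)$ is that of approximation by polytopes [4]. The same indicator is a limit of two-expert models with quadratic scores. Deep ReLU networks approximate it faster than any power of their size [16]. The limitation is caused by curvature, since Lemma 5 gives a rate faster than any power when $\Gamma$ is a hyperplane.

The sign condition in (A2) cannot be dropped. Let $p=3$, and let $m$ be the indicator of $\{x_1+x_2^2>x_3^2\}$. Replace each side of the inequality by the maximum of $g/2$ tangent affine functions, and use large multiples of these as scores, with experts $1$ and $0$, respectively. The $L_1$ error is $O(g^{-2})$, whereas the error for a ball is $g^{-1+o(1)}$.

We have not removed the $\varepsilon$ from Theorem 10 or determined the exponent for general saddle-shaped interfaces. Our lower bounds also do not cover hierarchical MoE models or domains of volume zero.
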